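# Accelerating Non-Resonant Loops Exactly via Convex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact acceleration technique for deterministic single-path integer loops whose conjunctive guards need not be monotonic and may oscillate aperiodically. It applies if the values of each guard inequation obey a linear recurrence that is *non-resonant*: no characteristic root whose argument is a rational multiple of $\pi$ has the same modulus as a root whose argument is not. For affine updates and linear guards, this holds for all update matrices outside a hypersurface, in every dimension. The accelerated transition evaluates closed forms at a fixed number of existentially chosen iterations. For homogeneous linear loops with one guard inequation, we show that resonance at a positive root defeats every finite set of monotonic strengthenings. A different argument nevertheless accelerates all affine loops with linear guards and at most three variables exactly.

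## I. Introduction

Loop acceleration summarizes $k$ iterations of a loop by one transition. It is used to find counterexamples [2] and to prove non-termination [1]. Besides a closed form for the update, it needs a formula without universal quantifiers which ensures that the guard holds in each of the $k$ iterations.

The acceleration theorem of Frohn and Giesl [1, Thm. 7] provides such a formula for *monotonic* guards. The calculus of Frohn [3] and Frohn and Fuhs [4] extends it by further rules and is still used for guards in recent work [5]. However, it may fail or under-approximate.

Non-real eigenvalues are a particular obstacle. If all eigenvalues of a linear loop are positive, then each guard inequation changes its truth value a bounded number of times (cf. [6]). If the update involves a rotation by an irrational multiple of $\pi$, then the truth value can change infinitely often, and chaining the loop with itself does not help. To our knowledge, no exact acceleration technique was known for a general class of such loops.

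Our starting point is that acceleration only has to describe stretches on which the guard *stays* true. For most linear loops, such a stretch consists of boundedly many well-behaved phases and boundedly many further iterations. Sect. II fixes the setting, which is that of deterministic simple loops with polynomial arithmetic and conjunctive guards. Sects. III and IV contain our contributions:

**(a)** We accelerate every such loop exactly if its update has a closed form and its guard consists of a monotonic part and any number of non-resonant inequations (Thm. 11). For these loops, [1, Thm. 7] is the case where the second part is empty. For linear guards, the theorem covers almost all affine updates in every dimension (Cor. 12).

**(b)** We determine when finitely many phases suffice. For a homogeneous linear update and inequation, in a normal form obtained by chaining, this is the case if and only if the inequation is non-resonant (Thm. 13).

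**(c)** We overcome this limit in the first dimension where resonance occurs. Every affine loop with a linear guard and at most three variables can be accelerated exactly (Thm. 15).

Unlike the formulas in [1], ours contain a fixed number of auxiliary variables, which range over $\{0,\dots,k\}$. Sect. V compares our results with earlier work. The proofs are given in the appendix.

## II. Preliminaries

As in [1], a program $\mathcal T$ is a finite set of guarded transitions. We consider *simple loops*
$$\alpha:\quad \mathsf f(\mathbf x)\to \mathsf f(a(\mathbf x))\ \ [\mathrm{guard}_\alpha].$$
Here, $\mathbf x$ ranges over $\mathbb Z^m$ and the *update* $a$ is a vector of polynomials from $\mathbb Z[\mathbf x]$. The guard is a finite conjunction of inequations $t\rhd 0$ with $t\in\mathbb Z[\mathbf x]$ and ${\rhd}\in\{>,\ge\}$. It is *linear* if each $t$ has degree at most one. The update is *affine* if $a(\mathbf x)=M\mathbf x+\mathbf v$.

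We write $\to_\alpha$ for the relation induced by $\alpha$. Moreover, $\mathbf x^{(n)}=a^n(\mathbf x)$ is the result of $n$ updates, regardless of the guard. A *closed form* is an expression for $a^n(\mathbf x)$ in terms of $n$ and $\mathbf x$. For affine updates, it can be obtained from the Jordan normal form (see [4]). A *condition* is any predicate on $\mathbb Z^m$.

**Example 1 (Oscillating Guard).** Consider the loop
$$\mathsf f(x_1,x_2,x_3,x_4)\to\mathsf f(x_1-2x_2,\ 2x_1+x_2,\ 2x_3,\ 3x_4)\ \ [x_1+x_3+x_4>0].$$
After $n$ updates, the left-hand side of its guard has the value
$$\operatorname{Re}\big((1+2\mathrm i)^n(x_1+\mathrm i x_2)\big)+2^nx_3+3^nx_4 .$$
Starting from $(1,0,0,0)$, we obtain $1,1,-3,-11,-7,41,\dots$ So it is not enough to test the guard in the first and the last iteration.

We express the guards of accelerated transitions in the following language.

**Definition 2 (Sample Formula).** Let $k$ and the *counters* $\mathbf n=(n_1,\dots,n_r)$ be fresh variables. A *sample* is a component of $a^{qn_i}(\mathbf x)$ or of $a^{qn_i}(\mathbf c)$, for constants $q\in\mathbb N_{>0}$ and $\mathbf c\in\mathbb Z^m$. A *sample formula* $\psi$ is a Boolean combination of polynomial inequations over $\mathbf x$, $k$, $\mathbf n$, and samples, with real algebraic coefficients. It *captures* a condition $\varphi$ (w.r.t. $a$) if for all $\mathbf x\in\mathbb Z^m$ and $k\in\mathbb N$,
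$$\big(\exists\,\mathbf n\in\{0,\dots,k\}^r.\ \psi\big)\iff \varphi(\mathbf x^{(j)})\text{ holds for all }0\le j<k .$$

An index like $n-1$ abbreviates an additional counter with this value. Algebraic coefficients can be removed by quantifier elimination over the reals, and disjunctions can be distributed over several transitions.

If two conditions are captured, then so is their conjunction, by renaming counters apart. We may also skip initial iterations and treat residue classes separately.

**Lemma 3 (Chaining).** *Let $e\ge0$ and $q\ge1$. From sample formulas that capture $t\circ a^{e+c}\rhd0$ w.r.t. $a^q$ for all $0\le c<q$, one can compute a sample formula that captures $t\rhd0$ w.r.t. $a$.*

Following [1], a program transformation (or *processor*) is *safe* if it preserves the property that transitions yield integer arguments. It is *sound* if it creates no new witnesses of non-termination.

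## III. Accelerating Non-Resonant Loops

Sect. III-A reduces acceleration to finding *convex covers*. After defining resonance in Sect. III-B, we construct such covers in Sect. III-C and state the main theorem in Sect. III-D.

### A. Convex Covers

In [1], a constraint $\varphi_{ci}\land\varphi_{si}\land\varphi_{md}$ is called *monotonic* if the following implications hold for all $\mathbf x$:
$$\begin{aligned}
\varphi_{si}(\mathbf x)&\implies\varphi_{si}(a(\mathbf x)),\\
\varphi_{si}(\mathbf x)\land\varphi_{md}(a(\mathbf x))&\implies\varphi_{md}(\mathbf x),\\
(\varphi_{ci}\land\varphi_{si}\land\varphi_{md})(\mathbf x)&\implies\varphi_{ci}(a(\mathbf x)).
\end{aligned}$$
Then $\varphi_{si}$ is a *simple invariant* and $\varphi_{md}$ is *monotonically decreasing*. We only need the following consequence, where "convex" refers to time rather than space.

**Definition 4 (Convexity, Convex Cover).** A condition $\varphi$ is *convex* (w.r.t. $a$) if $\varphi(\mathbf x)\land\varphi(\mathbf x^{(j)})$ implies $\varphi(\mathbf x^{(n)})$ for all $\mathbf x$ and all $0\le n\le j$.

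A *convex cover* of a condition $\chi$ consists of convex conditions $\varphi_1,\dots,\varphi_N$ and a number $L\ge1$ such that

1. each $\varphi_h$ implies $\chi$, and
2. whenever $\chi$ holds for $\mathbf x^{(0)},\dots,\mathbf x^{(L-1)}$, one of these vectors satisfies some $\varphi_h$.

**Lemma 5 (Monotonicity Implies Convexity).** *Let $\varphi$ be convex. Then $\varphi\land\chi$ is convex if one of the implications*
$$\varphi(\mathbf x)\land\chi(\mathbf x)\implies\chi(a(\mathbf x)),\qquad\qquad \varphi(\mathbf x)\land\chi(a(\mathbf x))\implies\chi(\mathbf x)$$
*is valid. In particular, monotonic constraints are convex.*

These two implications are the premises of the rules for monotonic increase and decrease in [4].

Given a convex cover of the guard, each $\varphi_h$ holds on at most one interval of a run. Before, between, and after these *phases*, there are only *gaps* of fewer than $L$ iterations. We check a phase at its two ends and a gap by unrolling:
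$$\begin{aligned}
\mathrm{phase}(n,n')&:\quad n=n'\ \lor\ \textstyle\bigvee_{h=1}^N\big(\varphi_h(\mathbf x^{(n)})\land\varphi_h(\mathbf x^{(n'-1)})\big),\\
\mathrm{gap}(n,n')&:\quad n'-n<L\ \land\ \textstyle\bigwedge_{j=0}^{L-1}\big(n+j\ge n'\lor\chi(a^j(\mathbf x^{(n)}))\big).
\end{aligned}$$

**Lemma 6 (From Covers to Formulas).** *Let $\varphi_1,\dots,\varphi_N,L$ be a convex cover of $\chi$, where all conditions are conjunctions of polynomial inequations with real algebraic coefficients. Then $\chi$ is captured by*
$$0=n_0\le\dots\le n_{2N+1}=k\ \land\ \bigwedge_{i=0}^N\mathrm{gap}(n_{2i},n_{2i+1})\ \land\ \bigwedge_{i=1}^N\mathrm{phase}(n_{2i-1},n_{2i}).$$

### B. Resonance

A monic polynomial $P=\sum_{i=0}^dp_iX^i\in\mathbb Q[X]$ is an *annihilator* of $t$ (w.r.t. $a$) if $\sum_ip_i\cdot(t\circ a^i)=0$. If $t$ has an annihilator, then it has a *minimal* one, which divides all others. It is found by searching for the first linear dependence among $t,\ t\circ a,\ t\circ a^2,\dots$

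For an affine update, every $t$ has an annihilator, as composing with $a$ does not increase the degree. If $t$ is linear, then $(X-1)\cdot\det(XI-M)$ is an annihilator by the Cayley–Hamilton theorem.

**Definition 7 (Resonance).** A number $\lambda\in\mathbb C\setminus\{0\}$ is *periodic* if $\lambda/|\lambda|$ is a root of unity, and *aperiodic* otherwise. A polynomial is *resonant* if it has a periodic and an aperiodic root of the same modulus. It is *normalized* if $0$ is not a root and all its periodic roots are positive reals. An inequation $t\rhd0$ is *non-resonant* if $t$ has an annihilator that is not resonant.

Resonance of a given polynomial is decidable. A non-resonant polynomial may have repeated roots, and any number of its aperiodic roots may share a modulus.

**Example 8 (Ex. 1 continued).** The polynomial $x_1+x_3+x_4$ has the annihilator $(X^2-2X+5)(X-2)(X-3)$. The roots $1\pm2\mathrm i$ are aperiodic, since $(1+2\mathrm i)^2/5$ is not an algebraic integer. Their modulus $\sqrt5$ differs from $2$ and $3$. So the annihilator is normalized and not resonant.

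### C. Constructing Convex Covers

**Theorem 9 (Convex Covers).** *Let $t$ have a normalized, non-resonant annihilator $P$ of degree $d\ge1$. Then one can compute a convex cover of $t\rhd0$ with at most $1+\sum_\rho4^{\mu_\rho-1}$ conditions, where $\rho$ ranges over the positive roots of $P$ and $\mu_\rho$ is the multiplicity of $\rho$.*

*Each condition is a conjunction of linear inequations over $t,\ t\circ a,\dots,t\circ a^{d-1}$ with real algebraic coefficients. If all positive roots are simple, then each condition is monotonic.*

The idea is to assign to each positive root $\rho$ an open cone in which the contribution of $\rho$ outweighs all others. For a simple root, outweighing the smaller roots is a simple invariant, and outweighing the larger roots is monotonically decreasing. Every non-zero solution of the recurrence that stays non-negative *forever* enters one of these cones. As the cones are open, compactness yields a bound $L$ on the waiting time that does not depend on the initial values and also holds for *finite* runs.

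**Example 10 (Ex. 1 continued).** For readability, we use the Euclidean norm $R=\sqrt{x_1^2+x_2^2}$ instead of the polyhedral norms from the proof. The cones for the roots $2$ and $3$ are
$$\varphi_1:\ x_3>2R\land x_3>2|x_4|,\qquad\qquad\varphi_2:\ x_4>2R\land x_4>2|x_3| .$$
Both imply the guard, $\varphi_1$ is monotonically decreasing, and $\varphi_2$ is a simple invariant. Apart from boundedly many iterations, every run consists of at most one phase in $\varphi_1$ and at most one phase in $\varphi_2$.

### D. Exact Loop Acceleration

Since annihilators can be normalized by chaining, we arrive at the main theorem.

**Theorem 11 (Exact Accelerate).** *Let $\alpha\in\mathcal T$ be a simple loop with $\mathrm{guard}_\alpha=\varphi_{cv}\land\varphi_{nr}$, where $\varphi_{cv}$ is convex (e.g., monotonic) and all inequations of $\varphi_{nr}$ are non-resonant. Then one can compute a sample formula $\psi$ that captures $\mathrm{guard}_\alpha$.*

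*Given a closed form for the update, let*
$$\overline\alpha=\boxed{\ \mathsf f(\mathbf x)\to\mathsf f(a^k(\mathbf x))\ \ \big[\,k>0\land\textstyle\bigwedge_i0\le n_i\le k\land\psi\,\big]\ }.$$
*Then ${\to_{\overline\alpha}}={\to_\alpha^+}$, and the processor $\mathcal T\mapsto\mathcal T\cup\{\overline\alpha\}$ is safe and sound.*

The prerequisite holds whenever the polynomials in the guard have annihilators with only real roots. For linear guards, it also holds generically.

**Corollary 12 (Almost All Affine Updates).** *For every $m$, there is a non-zero polynomial $D_m$ in the entries of $M\in\mathbb Z^{m\times m}$ with the following property. If $D_m(M)\ne0$, then Thm. 11 applies to the update $M\mathbf x+\mathbf v$ for every $\mathbf v$ and every linear guard. Thus, for fixed $m$, at most a fraction $O(1/K)$ of the matrices with entries in $\{-K,\dots,K\}$ is excluded.*

## IV. Resonant Loops

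### A. The Limits of Strengthening

If a guard is not monotonic, then the approach of [1] chains the loop with itself and strengthens the guard. Thm. 9 shows that this idea can be made complete in the absence of resonance. The next theorem gives a converse, even for conditions that are not definable in any logic.

**Theorem 13 (No Covers under Resonance).** *Let $a(\mathbf x)=M\mathbf x$, let $t\neq0$ be linear without constant term, and let $P$ be its minimal annihilator.*

*(i) Assume that $P$ has a positive and an aperiodic root of the same modulus. For $1\le h\le N$, let $q_h\ge1$ and let $\varphi_h$ be a condition that is convex w.r.t. $a^{q_h}$ and implies $\bigwedge_{0\le j<q_h}t\circ a^j\rhd0$. Then for every $L$, there is an $\mathbf x\in\mathbb Z^m$ such that $\mathbf x^{(0)},\dots,\mathbf x^{(L-1)}$ satisfy $t>0$, but none of them satisfies any $\varphi_h$.*

*(ii) If $P$ is normalized, then $t\rhd0$ has a convex cover if and only if $P$ is not resonant.*

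**Example 14 (Resonance).** For the loop
$$\mathsf f(x_1,x_2,x_3)\to\mathsf f(3x_1-4x_2,\ 4x_1+3x_2,\ 5x_3)\ \ [x_1+x_3>0],$$
the minimal annihilator has the positive root $5$ and the aperiodic roots $3\pm4\mathrm i$. Suppose that we derive finitely many transitions by chaining the loop with itself, strengthening, and then applying [1, Thm. 7]. By Thm. 13, there are arbitrarily long runs along which none of them is applicable.

### B. Loops with Three Variables

Sample formulas can express more than the ends of phases, and this suffices for loops like Ex. 14.

**Theorem 15 (Three Variables).** *The conclusions of Thm. 11 hold for every simple loop with at most three variables, an affine update, and a linear guard.*

In the resonant case, an inequation amounts to $r^ng_n\ge c$. Here, $r\ge2$ and $c$ are integer constants, and $g_n$ is an affine function of a point $\zeta^n$ that rotates on the unit circle. These points form a convex polygon, so a vertex minimizes $g_n$ if it is no worse than its two neighbors. Two additional counters identify the neighbors. This lets us compare the minimum of $g_n$ with a constant. To handle the moving threshold $c/r^n$, we use a lower bound for linear forms in logarithms.

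## V. Conclusion and Related Work

### A. Conclusion

We extended the acceleration theorem of [1] from monotonic guards to guards with additional non-resonant inequations, and to all affine loops with linear guards and at most three variables. In both cases, the result is exact. Our constructions are effective, but we have neither bounded the size of the resulting formulas nor implemented them.

### B. Related Work

The closest results are the monotonicity-based techniques [1]–[4], from which we take the use of closed forms, chaining, and checks at the ends of a run. The exact techniques in [7]–[9] yield formulas in decidable logics, which ours do not. In return, they require special relations, such as finite-monoid updates or octagons. Abstract acceleration [10] handles arbitrary eigenvalues, but it over-approximates. By Matiyasevich's theorem [20], the transitive closure of any loop has an existential arithmetic definition. However, that theorem does not confine the quantified variables to $\{0,\dots,k\}$.

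For positive real eigenvalues, the classical bound on the zeros of exponential polynomials already splits each run into boundedly many phases. This bound is used in [6] to decide constant runtime with a fixed number of sample points. It fails for aperiodic roots, which are the new case in Thm. 9.

That a non-negative recurrence sequence needs a positive dominant root is a standard tool for termination and positivity [11], [12]. Ibrahim and Salvy [13] prove positivity with invariant cones around the dominant eigenvector. We use cones around *all* positive eigenvectors, which runs may enter and leave, and we obtain one formula for all initial values and run lengths. The recent decision procedure for positivity of simple recurrences [14] concerns a single given sequence and is not used here.

Our treatment of repeated roots is a discrete form of Thom's lemma [15]. The description of neighbors in the proof of Thm. 15 is the two-gap case of the three-gap theorem of Sós, Surányi, and Świerczkowski (see [16]). Applying linear forms in logarithms to three roots of equal modulus follows the ideas of [17] and [12].

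### C. Future Work

We leave open whether every affine loop with a linear guard and four variables is captured by a sample formula. For an implementation, one would also need good bounds on $L$.

## References

[1] F. Frohn and J. Giesl. Proving non-termination via loop acceleration. FMCAD 2019.

[2] D. Kroening, M. Lewis, and G. Weissenbacher. Under-approximating loops in C programs for fast counterexample detection. *Formal Methods Syst. Des.* 47, 2015.

[3] F. Frohn. A calculus for modular loop acceleration. TACAS 2020. arXiv:2001.01516.

[4] F. Frohn and C. Fuhs. A calculus for modular loop acceleration and non-termination proofs. *STTT* 24, 2022. arXiv:2111.13952.

[5] F. Frohn and J. Giesl. Accelerating loops with arrays. arXiv:2605.19499, 2026.

[6] F. Frohn, J. Giesl, P. Giesl, and N. Lommen. On deciding constant runtime of linear loops. arXiv:2601.08492, 2026.

[7] B. Boigelot. On iterating linear transformations over recognizable sets of integers. *Theor. Comput. Sci.* 309, 2003.

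[8] A. Finkel and J. Leroux. How to compose Presburger-accelerations: Applications to broadcast protocols. FSTTCS 2002.

[9] M. Bozga, R. Iosif, and F. Konečný. Fast acceleration of ultimately periodic relations. CAV 2010.

[10] B. Jeannet, P. Schrammel, and S. Sankaranarayanan. Abstract acceleration of general linear loops. POPL 2014.

[11] M. Braverman. Termination of integer linear programs. CAV 2006.

[12] J. Ouaknine and J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.

[13] A. Ibrahim and B. Salvy. Positivity proofs for linear recurrences through contracted cones. arXiv:2412.08576, 2024.

[14] Effective noncancellation and positivity for simple linear recurrences. Preprint, arXiv:2612.20630, 2026.

[15] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[16] V. T. Sós. On the distribution mod 1 of the sequence $n\alpha$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* 1, 1958.

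[17] M. Mignotte, T. N. Shorey, and R. Tijdeman. The distance between terms of an algebraic recurrence sequence. *J. Reine Angew. Math.* 349, 1984.

[18] E. M. Matveev. An explicit lower bound for a homogeneous rational linear form in the logarithms of algebraic numbers II. *Izv. Math.* 64, 2000.

[19] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[20] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

## Appendix: Proofs

Intervals of indices always denote sets of integers.

### A. Proof of Lemma 3

For $0\le c<q$, let $k_c$ be the least $j\in\mathbb N$ with $e+c+qj\ge k$. Then $k_c\le k$, and $k_c$ is characterized by
$$e+c+qk_c\ge k\ \land\ \big(k_c=0\lor e+c+q(k_c-1)<k\big).$$
The indices below $k$ are those below $\min(e,k)$ together with the numbers $e+c+qj$ for $c<q$ and $j<k_c$.

So we use the $k_c$ as new counters and conjoin their characterizations, the formula $\bigwedge_{j<e}(k\le j\lor t(a^j(\mathbf x))\rhd0)$, and the given formulas. In the formula for $c$, we replace $k$ by $k_c$, rename the counters apart, and bound them by $k_c$. Samples w.r.t. $a^q$ are also samples w.r.t. $a$. ∎

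### B. Proof of Lemma 5

Let $\varphi\land\chi$ hold for $\mathbf x^{(0)}$ and $\mathbf x^{(j)}$. Then $\varphi$ holds for all $\mathbf x^{(n)}$ with $0\le n\le j$. The first implication propagates $\chi$ forward from $n=0$, and the second propagates it backward from $n=j$.

For a monotonic constraint, start with the convex condition $\mathsf{true}$ and add $\varphi_{si}$, $\varphi_{md}$, and $\varphi_{ci}$, in this order. ∎

### C. Proof of Lemma 6

If the formula holds, then the intervals $[n_i,n_{i+1})$ partition $[0,k)$. On gaps, $\chi$ is checked at every index. On a non-empty phase, some $\varphi_h$ holds at both ends. By convexity, it holds throughout, and so does $\chi$.

Conversely, let $\chi(\mathbf x^{(n)})$ hold for all $n<k$. By convexity, each set $I_h=\{n<k\mid\varphi_h(\mathbf x^{(n)})\}$ is an interval. We scan $[0,k)$ from left to right. At the next index that lies in some $I_h$, we start a phase and extend it to the end of this $I_h$. Each $h$ is used at most once, so there are at most $N$ phases.

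The intervals before, between, and after the phases meet no $I_h$. By Def. 4, each has fewer than $L$ elements. Setting all unused counters to $k$ yields a model of the formula. ∎

### D. Proof of Theorem 9

Let $w(\mathbf x)=(t(\mathbf x^{(0)}),\dots,t(\mathbf x^{(d-1)}))$. Then $w(a(\mathbf x))=Aw(\mathbf x)$ for the companion matrix $A$ of $P$, which is invertible as $P(0)\ne0$. Let $\ell:\mathbb R^d\to\mathbb R$ be the first coordinate. Then $t(\mathbf x^{(n)})=\ell(A^nw(\mathbf x))$, and every $y\in\mathbb R^d$ equals $(\ell(y),\ell(Ay),\dots,\ell(A^{d-1}y))$.

**Step 1: An open cone for each positive root.** Fix a positive root $\rho$ of multiplicity $\mu$. As $P$ is normalized and not resonant, no other root has modulus $\rho$. So
$$\mathbb R^d=V_<\oplus V_=\oplus V_>,$$
where $V_==\ker(A-\rho I)^\mu$ and the $A$-invariant subspaces $V_<$ and $V_>$ belong to the roots of smaller and larger modulus. We write $y=y_<+y_=+y_>$ accordingly.

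Choose a rational $\eta\in(0,1)$ such that $\sigma=(1-\eta)\rho$ is above all smaller moduli and $\tau=(1+\eta)\rho$ is below all larger moduli.

Let $D$ be $A/\sigma$ on $V_<$ and $\tau A^{-1}$ on $V_>$. On either space, $D$ has spectral radius below $1$. So there is a $J\ge1$ with $|D^Jv|_\infty\le|v|_\infty$ for all $v\in V_<\cup V_>$. Define $\|v\|=\max_{0\le i<J}|D^iv|_\infty$. Then $\|Dv\|\le\|v\|$ and $|\ell(v)|\le\|v\|$. In particular,
$$\|Ay_<\|\le\sigma\|y_<\|\qquad\text{and}\qquad\|Ay_>\|\ge\tau\|y_>\|.\tag{1}$$

Let $B=A/\rho$, $z(y)=\ell(y_=)$, and $h_\pm(y)=\eta z(y)\pm(z(By)-z(y))$. We define
$$O_\rho=\{y\mid h_+(y)>0,\ \ h_-(y)>0,\ \ z(y)>2\|y_<\|,\ \ z(y)>2\|y_>\|\}.$$
This set is given by finitely many strict homogeneous linear inequations with computable real algebraic coefficients. On $O_\rho$, we have $\ell(y)\ge z(y)-\|y_<\|-\|y_>\|>0$. Moreover, $h_+(y)>0$ and $h_-(y)>0$ imply
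$$\sigma z(y)<z(Ay)<\tau z(y).\tag{2}$$

**Step 2: Splitting the cone into convex cells.** A *cell* results from $O_\rho$ by prescribing, for each of the linear forms $h_\pm\circ(B-I)^i$ with $1\le i<\mu$, whether it is positive or non-positive. So $O_\rho$ is the union of at most $4^{\mu-1}$ cells. Let $y$ and $A^jy$ lie in the same cell. We show that $A^ny$ lies in this cell for all $n\in[0,j]$.

For $h\in\{h_+,h_-\}$, let $p(n)=h(B^ny)$, and let $\Delta$ be the forward difference operator. Then $\Delta^ip(n)=h((B-I)^iB^ny)$. As $h(y)$ depends only on $y_=$, we have $\Delta^\mu p=0$.

We claim that for $0\le i\le\mu$, the sequence $\Delta^ip$ is either positive on all of $[0,j]$ or non-positive on all of $[0,j]$. This is clear for $i=\mu$. If it holds for $i+1$, then $\Delta^ip$ is monotone on $[0,j]$. Its values at $0$ and $j$ are both positive or both non-positive, since $B^jy$ is a positive multiple of $A^jy$. So the claim holds for $i$.

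Hence all conditions of the cell that involve $h_\pm$ hold for $A^ny$ with $n\in[0,j]$. In particular, (2) applies to these vectors. By (1) and (2), the condition $z(y)>2\|y_<\|$ propagates forward from $n=0$, and $z(y)>2\|y_>\|$ propagates backward from $n=j$.

Let $O$ be the union of the cones $O_\rho$ over all positive roots.

**Step 3: Infinite runs enter $O$.** Let $y\ne0$ and assume $u_n=\ell(A^ny)\ge0$ for all $n\in\mathbb N$. Write $u_n=\sum_\lambda p_\lambda(n)\lambda^n$ with polynomials $p_\lambda$, where $\lambda$ ranges over the roots of $P$. Not all $p_\lambda$ vanish, as $y\ne0$. Let $\rho$ be the largest modulus of a root $\lambda$ with $p_\lambda\ne0$.

The series $\sum_nu_nX^n$ represents a rational function whose poles are the numbers $1/\lambda$ with $p_\lambda\ne0$. So its radius of convergence is $1/\rho$. Pringsheim's theorem [19, Thm. IV.6] states that a power series with non-negative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$. Thus, $\rho$ is itself a root and $p_\rho\ne0$.

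We use the notation of Step 1 for this $\rho$. By the choice of $\rho$, we have $\ell(A^ny_>)=0$ for all $n$, and hence $y_>=0$. Moreover, $z(A^ny)=\rho^np_\rho(n)$ and $\|A^ny_<\|\le\sigma^n\|y_<\|$. Since $u_n\ge0$ and $\sigma<\rho$, the leading coefficient of $p_\rho$ is positive. For large $n$, we therefore have
$$\eta\,p_\rho(n)>|p_\rho(n+1)-p_\rho(n)|\qquad\text{and}\qquad\rho^np_\rho(n)>2\sigma^n\|y_<\|.$$
So $A^ny\in O_\rho$.

**Step 4: A uniform bound.** The sets
$$F_L=\{y\in\mathbb R^d\mid|y|_\infty=1,\text{ and }\ell(A^ny)\ge0\text{ and }A^ny\notin O\text{ for all }n<L\}$$
are compact, since $O$ is open. They decrease with $L$, and their intersection is empty by Step 3. So $F_L=\varnothing$ for some $L\ge1$. We find such an $L$ by testing $L=1,2,\dots$ with a decision procedure for the first-order theory of the reals.

The cover consists of this $L$ and the conditions $w(\mathbf x)\in C$ for all cells $C$. If $\rhd$ is $\ge$, we add the simple invariant $w(\mathbf x)=0$. By Steps 1 and 2, these conditions are convex and imply $t\rhd0$.

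Now let $t\rhd0$ hold for $\mathbf x^{(0)},\dots,\mathbf x^{(L-1)}$. If $w(\mathbf x)=0$, then $\rhd$ is $\ge$ and the added condition holds. Otherwise, $w(\mathbf x)/|w(\mathbf x)|_\infty\notin F_L$. As $O$ is closed under positive scaling, this implies $w(\mathbf x^{(n)})\in O$ for some $n<L$.

Finally, if $\mu=1$, then $z(Ay)=\rho z(y)$ and $h_\pm=\eta z$. So the only cell is defined by $z(y)>2\|y_<\|$ and $z(y)>2\|y_>\|$. By (1), the former is a simple invariant and the latter is monotonically decreasing. ∎

### E. Proof of Theorem 11

By convexity, $\varphi_{cv}$ is captured by $k=0\lor(\varphi_{cv}(\mathbf x)\land\varphi_{cv}(\mathbf x^{(k-1)}))$. It remains to capture each inequation $t\rhd0$ of $\varphi_{nr}$.

The minimal annihilator of $t$ is not resonant, as it divides a non-resonant polynomial. Write it as $X^eP_0$ with $P_0(0)\ne0$. If $P_0=1$, then $t\circ a^e=0$ and we use $P_0=X-1$ instead. In both cases, $P_0$ annihilates $t\circ a^{e+c}$ for all $c\in\mathbb N$.

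Compute $q\ge1$ such that $\lambda^q$ is a positive real for every periodic root $\lambda$ of $P_0$. Let $A_0$ be the companion matrix of $P_0$, and let $P_1$ be the characteristic polynomial of $A_0^q$. By the Cayley–Hamilton theorem, $P_1$ annihilates $t\circ a^{e+c}$ w.r.t. $a^q$.

The roots of $P_1$ are the $q$-th powers of the roots of $P_0$, and $\lambda^q$ is periodic if and only if $\lambda$ is. So $P_1$ is normalized and not resonant. By Thm. 9 and Lemma 6, each $t\circ a^{e+c}\rhd0$ is captured w.r.t. $a^q$. By Lemma 3, $t\rhd0$ is captured w.r.t. $a$.

Let $\psi$ be the conjunction of the resulting formulas, with disjoint counters. Then $\overline\alpha$ is applicable with a given $k>0$ exactly if $\alpha$ can be applied $k$ times, and both yield $\mathsf f(a^k(\mathbf x))$. So ${\to_{\overline\alpha}}={\to_\alpha^+}$. In particular, $\overline\alpha$ yields integer arguments, and each of its steps can be replaced by at least one step with $\alpha$. Hence the processor is safe and sound. ∎

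### F. Proof of Corollary 12

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M$ with multiplicities, and let $\lambda_0=1$. Define
$$D_m=\prod(\lambda_i\lambda_j-\lambda_{i'}\lambda_{j'}),$$
where the product ranges over all ordered pairs of different multisets $\{i,j\}$ and $\{i',j'\}$ over $\{0,\dots,m\}$. It is symmetric in $\lambda_1,\dots,\lambda_m$, and hence a polynomial in the entries of $M$. It is non-zero if $M$ is diagonal with distinct primes on the diagonal.

Assume that $(X-1)\det(XI-M)$ has an aperiodic root $\lambda$ and a periodic root $\lambda'$ of the same modulus. Then $\lambda\overline\lambda=\lambda'\overline{\lambda'}$ and $\lambda\notin\{\lambda',\overline{\lambda'}\}$, so $D_m(M)=0$. Thus, if $D_m(M)\ne0$, all linear inequations are non-resonant. By the Schwartz–Zippel lemma, the fraction of matrices with $D_m(M)=0$ is at most $\deg(D_m)/(2K+1)$. ∎

### G. Proof of Theorem 13

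(i) Let $\rho>0$ and $\rho e^{\mathrm i\theta}$ be the two roots, where $\theta/\pi$ is irrational. Let $\langle s\rangle$ be the distance from $s$ to $2\pi\mathbb Z$. Choose $\delta\in(0,\pi)$ such that $2\delta\le\langle n\theta\rangle$ for $1\le n\le L$ and $\delta\ne\langle n\theta\rangle$ for all $n\in\mathbb N$.

The sequence $u_n=\rho^n(\cos\delta-\cos n\theta)$ satisfies the recurrence given by $P$. It is negative if $\langle n\theta\rangle<\delta$ and positive otherwise. Since the multiples of $\theta$ are dense modulo $2\pi$, there are infinitely many negative terms. Any two of their indices differ by more than $L$.

Let $Q=\sum_hq_h$. The first $Q+2$ negative terms enclose $Q+1$ *stretches* of positive terms, each of length at least $L$.

Let $d=\deg P$ and define $w$ as in the proof of Thm. 9. By minimality of $P$, the linear forms $t,\dots,t\circ a^{d-1}$ are linearly independent. So $w:\mathbb Q^m\to\mathbb Q^d$ is surjective. We approximate $(u_0,\dots,u_{d-1})$ by a rational vector so closely that the signs up to the $(Q+2)$-th negative term are unchanged. Taking a preimage and clearing denominators, we obtain $\mathbf x\in\mathbb Z^m$ such that $t(\mathbf x^{(n)})$ has the same sign as $u_n$ on this prefix.

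Assume that $\varphi_h$ holds for $\mathbf x^{(n)}$ and $\mathbf x^{(n')}$, where $n<n'$ and $n\equiv n'\pmod{q_h}$. By convexity, it holds at the indices $n,n+q_h,\dots,n'$. So $t\rhd0$ holds on all of $[n,n']$, and $n$ and $n'$ cannot lie in different stretches.

Thus, $\varphi_h$ meets at most $q_h$ stretches, and one of the $Q+1$ stretches meets no $\varphi_h$. Its first vector has the required property.

(ii) If $P$ is not resonant, apply Thm. 9. If $P$ is normalized and resonant, then the assumption of (i) holds, and (i) with $q_h=1$ excludes a convex cover. ∎

### H. Proof of Theorem 15

As in the proof of Thm. 11, it suffices to capture each inequation of the guard. Since $t>0$ is equivalent to $t-1\ge0$ on the integers, we consider $t\ge0$. If $(X-1)\det(XI-M)$ is not resonant, then Thm. 11 applies. So assume that it is resonant, and let $\lambda,\overline\lambda$ be its aperiodic roots.

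**Normal form.** Suppose that $|\lambda|=1$. Then a third eigenvalue, if present, equals $\det M\in\mathbb Z$. So $\lambda$ is a non-real root of $X^2-sX+1$ for some $s\in\mathbb Z$. Hence it is a root of unity, a contradiction.

So $|\lambda|\ne1$, and resonance requires a third, real eigenvalue $r$ with $|r|=|\lambda|$. Then $r^3=\det M$. If $r\notin\mathbb Z$, then $X^3-\det M$ is irreducible and thus equal to the characteristic polynomial of $M$. This gives $\lambda^3=r^3$, again contradicting aperiodicity. So $r\in\mathbb Z$ and $|r|\ge2$. By Lemma 3 with $e=0$ and $q=2$, we may assume $r\ge2$.

Now $\lambda$ is an imaginary quadratic integer, and $\zeta=\lambda/r$ has modulus $1$ and is not a root of unity. As $1$ is not an eigenvalue, $a$ has a rational fixpoint $\mathbf x^*$. Diagonalizing $M$ yields
$$t(\mathbf x^{(n)})=r^ng_n-c\qquad\text{with}\qquad g_n=b+\gamma\zeta^n+\overline\gamma\zeta^{-n}.$$
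Here, $c=-t(\mathbf x^*)$ is a constant, whereas $b$ and $\gamma$ are affine functions of $\mathbf x$ with coefficients in $\mathbb Q$ and $\mathbb Q(\lambda)$, respectively. After multiplying $t$ by a positive integer, we have $c\in\mathbb Z$, $b\in\mathbb Z$, and $\gamma\in\mathbb Z[\lambda]$ for all $\mathbf x\in\mathbb Z^3$. So $H=|\gamma|^2$ is a polynomial in $\mathbf x$ with values in $\mathbb N$.

The numbers $r^n$, $\operatorname{Re}\lambda^n$, and $\operatorname{Im}\lambda^n$ are linear combinations of the entries of $M^n$ with fixed real algebraic coefficients. The columns of $M^n$ are $a^n(\mathbf e_i)-a^n(\mathbf 0)$ for the unit vectors $\mathbf e_i$. So sample formulas can refer to these numbers. After multiplying by powers of $r$, they can also compare $g_n$ with $g_{n'}$ or with a constant.

**Lemma 16 (Constant Thresholds).** *For $c'\in\mathbb Z$ and ${\rhd}\in\{>,\ge\}$, one can compute a sample formula with two distinguished counters $i,j$ such that the following holds for all $\mathbf x$ and $0\le i\le j\le k$. The remaining counters can be instantiated in $\{0,\dots,k\}$ to satisfy the formula if and only if $g_n\rhd c'$ for all $n\in[i,j)$.*

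*Proof.* For $p,q\ge1$, define $\beta,\beta'\in(0,2\pi)$ by $\zeta^p=e^{\mathrm i\beta}$ and $\zeta^q=e^{-\mathrm i\beta'}$. Then $q\beta+p\beta'$ is a positive multiple of $2\pi$. We call $(p,q)$ a *return pair* if $q\beta+p\beta'=2\pi$.

*Existence of return pairs.* The pair $(1,1)$ is a return pair. For any return pair, we have $\beta\ne\beta'$, since $\zeta^{p+q}\ne1$. If $\beta>\beta'$, then $(p+q,q)$ is a return pair with the angles $\beta-\beta'$ and $\beta'$. If $\beta<\beta'$, then $(p,p+q)$ is a return pair with the angles $\beta$ and $\beta'-\beta$.

This defines an infinite sequence of return pairs. Neither kind of step can be repeated forever, as it subtracts a fixed positive angle. So both $p$ and $q$ tend to infinity. Let $N_0$ be the value of $p+q$ for the first pair with $p,q\ge8$. This number is computable. Each step increases $p+q$ by a factor of less than $2$. So for every $N\ge N_0$, there is a return pair with $p,q\ge8$ and $p+q\le N\le2(p+q)$.

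*Recognizing return pairs.* Let $\mathrm{ret}(p,q)$ state that $p,q\ge1$, that $\operatorname{Re}\lambda^p$, $\operatorname{Im}\lambda^p$, $\operatorname{Re}\lambda^q$, and $-\operatorname{Im}\lambda^q$ are positive, and that
$$q\cdot\frac{\operatorname{Im}\lambda^p}{\operatorname{Re}\lambda^p}-p\cdot\frac{\operatorname{Im}\lambda^q}{\operatorname{Re}\lambda^q}\le8.$$
After clearing denominators, this is a sample formula.

If it holds, then $\beta,\beta'<\pi/2$ and $q\beta+p\beta'<q\tan\beta+p\tan\beta'\le8<4\pi$. So $(p,q)$ is a return pair, and $p+q>4$.

Conversely, a return pair with $p,q\ge8$ has $\beta,\beta'<\pi/4$. As $\tan s\le4s/\pi$ for $0\le s\le\pi/4$, it satisfies $\mathrm{ret}(p,q)$.

*Minima on blocks.* Let $\mathrm{ret}(p,q)$ hold, and consider a *block* $[l,l+p+q)$. We define a permutation of the block by
$$S(n)=\begin{cases}n+p&\text{if }n<l+q,\\ n-q&\text{otherwise.}\end{cases}$$
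The point $\zeta^{S(n)}$ results from $\zeta^n$ by a counterclockwise rotation by $\beta$ or $\beta'$, respectively. Along each cycle of $S$, these angles add up to a positive multiple of $2\pi$. Over the whole block, they add up to $q\beta+p\beta'=2\pi$. So $S$ is a single cycle that goes around the circle exactly once.

Hence, in the convex polygon formed by the points $\zeta^n$ of the block, the neighbors of $\zeta^n$ are $\zeta^{S(n)}$ and $\zeta^{S^{-1}(n)}$. The polygon lies in the cone spanned by the two edges at any vertex, and $g_n$ is a real affine function of $\zeta^n$. So $n$ minimizes $g$ on the block if and only if $g_n\le g_{S(n)}$ and $g_n\le g_{S^{-1}(n)}$. Thus, $g\rhd c'$ holds on the whole block if and only if the block contains an $n$ with
$$g_n\rhd c'\ \land\ g_n\le g_{S(n)}\ \land\ g_n\le g_{S^{-1}(n)}.\tag{3}$$

*The formula.* If $j-i<N_0$, we check each index separately. Otherwise, we require $\mathrm{ret}(p,q)$ and $p+q\le j-i\le2(p+q)$. Then $[i,j)$ is the union of the two blocks that start at $i$ and at $j-p-q$. For each of them, we require a counter in the block that satisfies (3). All counters are at most $j\le k$. ∎

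For the next lemma, let $\mathrm h$ denote the absolute logarithmic height. We use the following consequence of Matveev's bound [18]. For every $D$, there is a computable constant $C_D$ such that
$$\log|\xi_1^{b_1}\xi_2^{b_2}-1|\ge-C_D\,(1+\mathrm h(\xi_1))\,(1+\mathrm h(\xi_2))\,(1+\log\max(|b_1|,|b_2|))$$
for all non-zero $\xi_1,\xi_2$ in a number field of degree at most $D$ and all $b_1,b_2\in\mathbb Z$ with $\xi_1^{b_1}\xi_2^{b_2}\ne1$.

A non-zero algebraic number $\xi$ of degree at most $4$ satisfies $|\xi|\ge e^{-4\mathrm h(\xi)}$. So we can compute an integer $\kappa\ge1$, depending only on $\zeta$, such that for all such $\xi$ and all $n\ge1$ with $\zeta^n\ne\xi$,
$$|\zeta^n-\xi|\ge(n+1)^{-\kappa(1+\mathrm h(\xi))}.\tag{4}$$

**Lemma 17 (Small Values).** *One can compute constants $T,E\in\mathbb N$ with the following property. Call an index $n$ late if $n\ge T$ and $n^{8\kappa}\ge H$. Then for all $\mathbf x\in\mathbb Z^3$ with $H\ge1$:*

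*(i) If $n$ is late, then $g_n=0$ or $r^n|g_n|>|c|$.*

*(ii) At most $E$ indices that are not late satisfy $|g_n|\le|c|$.*

*Proof.* If $|b|>2|\gamma|+|c|$, then $|g_n|>|c|$ for all $n$, and both claims hold. So assume $|b|\le(2+|c|)\sqrt H$. Let $\xi_1,\xi_2$ be the roots of $\gamma X^2+bX+\overline\gamma$. They are non-zero, and
$$|g_n|=\sqrt H\cdot|\zeta^n-\xi_1|\cdot|\zeta^n-\xi_2|.\tag{5}$$
They are also roots of $(\gamma X^2+bX+\overline\gamma)(\overline\gamma X^2+bX+\gamma)$, which has degree $4$ and integer coefficients of size $O(H)$. Hence $\mathrm h(\xi_1),\mathrm h(\xi_2)\le\log H+O(1)$. Here and below, implied constants are computable and independent of $\mathbf x$.

(i) Let $n^{8\kappa}\ge H$ and $g_n\ne0$. Then both heights are $O(\log(n+1))$. By (4) and (5), we get $|g_n|\ge\exp(-O(\log^2(n+1)))$. As $r\ge2$, we can compute $T$ such that $r^n|g_n|>|c|$ for all such $n\ge T$.

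(ii) Suppose that three indices $n$ satisfy $n^{8\kappa}<H$ and $|g_n|\le|c|$. By (5), each of the three points $\zeta^n$ is within distance $|c|^{1/2}H^{-1/4}$ of $\xi_1$ or $\xi_2$. Two of them are that close to the same root. The difference $j$ of their indices satisfies $1\le j<H^{1/(8\kappa)}$. By (4) with $\xi=1$,
$$2^{-\kappa}H^{-1/8}<(2j)^{-\kappa}\le|\zeta^j-1|\le2|c|^{1/2}H^{-1/4}.$$
So $H<H_1:=2^{8\kappa+8}c^4$. In this case, fewer than $H_1$ indices satisfy $n^{8\kappa}<H$ at all. Thus, we can take $E=T+\max(2,H_1)$. ∎

**Capturing $t\ge0$.** If $H=0$, then $t(\mathbf x^{(n)})=br^n-c$ is monotone in $n$. In this case, our formula states that $k=0$ or that $t\ge0$ holds at the indices $0$ and $k-1$.

If $H\ge1$, it uses counters
$$0=i_0\le j_0\le i_1\le j_1\le\dots\le i_E\le j_E=n_*\le k$$
and requires the following, where items 2 and 4 are expressed by Lemma 16:

1. $n_*=k$ or $n_*$ is late.
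2. For all $l\le E$, we have $g_n>|c|$ on $[i_l,j_l)$.
3. For all $l<E$, either $i_{l+1}=j_l$, or $i_{l+1}=j_l+1$ and $t(\mathbf x^{(j_l)})\ge0$.
4. On $[n_*,k)$, we have $g_n>0$ if $c>0$, and $g_n\ge0$ if $c\le0$.

Assume that these requirements hold. For $n<n_*$, item 2 or item 3 yields $r^ng_n\ge c$. Every $n\in[n_*,k)$ is late by item 1. If $c\le0$, then item 4 gives $r^ng_n\ge0\ge c$. If $c>0$, then item 4 and Lemma 17 (i) give $r^ng_n>c$. So $t(\mathbf x^{(n)})\ge0$ for all $n<k$.

Conversely, let $r^ng_n\ge c$ for all $n<k$. Let $n_*$ be the minimum of $k$ and the first late index, so that item 1 holds. By Lemma 17 (ii), at most $E$ indices $n<n_*$ satisfy $|g_n|\le|c|$. We cover them by item 3 and set the unused counters to $n_*$.

Every other $n<n_*$ satisfies $g_n>|c|$, since $g_n<-|c|$ would imply $r^ng_n<c$. This gives item 2.

Finally, let $n\in[n_*,k)$. If $c>0$, then $r^ng_n\ge c$ implies $g_n>0$. If $c\le0$, then $g_n<0$ would imply $r^ng_n<-|c|=c$ by Lemma 17 (i). So item 4 holds as well, and the formula captures $t\ge0$. ∎
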